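# Instance-Optimal High-Confidence Off-Policy Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a new policy is deployed, one may need to certify the variance of its return using data logged by other policies. Confidence intervals with guaranteed coverage exist for this purpose, but it has not been known how short they can be. We determine the shortest expected width attainable from importance ratios and rewards, up to an absolute constant, at every data distribution, sample size and horizon. One tuning-free interval attains this width everywhere, with no bound or moment condition on the ratios. Under a moment of order greater than two, we also find and attain the exact asymptotic constant for each endpoint. At least one of these constants exceeds the usual efficiency bound unless the data are on-policy.

## 1 Introduction

In high-stakes uses of reinforcement learning (RL), a policy with a good average outcome may be unacceptable because its outcomes vary too much. Chandak, Shankar, and Thomas (2021a) therefore posed the problem of *high-confidence off-policy variance estimation* (HCOVE). Their Theorem 4 gives an interval with guaranteed coverage by bounding the first two moments of the return separately. The universal off-policy estimator (UnO) of Chandak et al. (2021b) obtains such an interval from a confidence band for the distribution function.

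Coverage does not make an interval useful, and these theorems do not say whether a much shorter one exists. In this paper we first exhibit problems with $n$ trajectories on which the two methods have widths of order at least $n^{-1/2}$ and $1$, although order $n^{-1}$ is attainable. We then introduce *envelope importance sampling* and use it to build an interval that no valid competitor beats by more than an absolute factor on any problem. This holds even if the competitor was designed for that problem. Finally, we refine the interval so that each endpoint is asymptotically optimal, constant included.

**Advantages:** (a) Coverage holds for every sample size under the support assumption alone, with any number of behavior policies. (b) The optimal width is given by an explicit formula, which remains correct when the importance ratios have infinite variance. (c) The optimality factor does not depend on the horizon, the discount, the confidence level or the distribution.

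**Limitations:** (a) Optimality is among methods that use ratios and rewards and need no prior bound on the ratios. This class contains both methods above. Methods that exploit a known state space, a known bound, or the probabilities of untaken actions may do better. (b) The width results assume identically distributed trajectories. (c) The absolute constant from our proof is very large, and the refinement with exact constants is not designed for computation. We report no experiments.

## 2 Background and Problem Statement

Consider a Markov decision process (MDP), possibly partially observed, with general state and action spaces. It has horizon $T\ge1$, discount $\gamma\in(0,1]$, and rewards in a known interval $[R_{\min},R_{\max}]$ of positive length. The return and the cumulative importance ratios are
$$G=\sum_{t=1}^T\gamma^{t-1}R_t,\qquad \rho_t=\prod_{s\le t}\frac{\pi(A_s|S_s)}{\beta(A_s|S_s)},\qquad \rho_0=1,$$
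where $\pi$ is the evaluation policy and $\beta$ is the behavior policy. Put $\Delta_t=\rho_t-\rho_{t-1}$. The *record* of a trajectory is $Z=(\rho_t,R_t)_{t=1}^T$. Let $\mathcal F_t$ be generated by its first $t$ pairs, and write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Assumption 1.** The data $\mathcal D$ are the records of $n$ independent trajectories generated by $\beta_1,\dots,\beta_n$. The trajectory law under $\pi$ is absolutely continuous with respect to that under each $\beta_i$.

Let $\mathcal P$ be the set of laws of $Z$ under which $(\rho_t)$ is a nonnegative martingale. For $P\in\mathcal P$, define the probability measure $\nu_P$ by $\nu_P(h)=\mathbb E_P[\rho_Th(G)]$. Under Assumption 1, each record has a law $P_i\in\mathcal P$, and every $\nu_{P_i}$ equals the law $\nu$ of the return under $\pi$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\nu$.

Conversely, every $P\in\mathcal P$ comes from an MDP. Take the state to be the record so far and the action to be the next pair. Let $\beta$ be the conditional law under $P$, and let $\pi=(\rho_t/\rho_{t-1})\beta$, with $\pi=\beta$ when $\rho_{t-1}=0$.

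A rule maps $n$ records, possibly with randomization, to a closed interval $\mathcal C'$. The interval may be empty, in which case its width $|\mathcal C'|$ is zero. The rule is *valid at level $\delta$* if $P^n(\sigma^2(P)\in\mathcal C')\ge1-\delta$ for all $P\in\mathcal P$. Validity for one-sided bounds and for other parameters is defined in the same way. Following Cai, Low, and Xia (2013), we use the benchmark
$$W^*_{n,\delta}(P)=\inf\{\mathbb E_P|\mathcal C'|:\ \mathcal C'\text{ is valid at level }\delta\}.$$

**Optimal HCOVE Problem:** Find one valid rule whose expected width is at most an absolute constant times $W^*_{n,\delta}(P)$ for every $P\in\mathcal P$.

**Remark 1.** The infimum is taken separately for each $P$. Competitors must cover everywhere, but they need to be short only at $P$.

## 3 Naïve Methods

Two natural approaches fail on the following instance. All proofs are in the appendix.

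**Example 1.** Fix $\delta\le0.1$. For $n\ge4$, let the reward range be $[0,1]$, and let $T=n$ and $\gamma=n^{-1/2}$. Let $\rho_1=1$ and let $R_1$ be uniform on $\{0,1\}$. For $t\ge2$, let $R_t=0$ and $\rho_t=w_t\rho_{t-1}$, where the $w_t$ are uniform on $\{0,2\}$ and independent of each other and of $R_1$.

The first approach is to bound the two moments separately, as Chandak et al. (2021a) do. Better concentration inequalities cannot repair it.

**Property 1.** *Suppose a valid interval has lower endpoint $L'-U'$, where $L'$ is a lower bound for the second moment of $\nu$ and $U'$ is an upper bound for $\mu^2$, each valid at level $\delta$. In Example 1, its expected width is at least a positive constant times $n^{-1/2}$.*

The second approach is to weight whole trajectories, as UnO does.

**Property 2.** *In Example 1, every valid interval that depends on each record only through $(\rho_T,G)$ has expected width at least $1/5-o(1)$.*

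## 4 Envelope Importance Sampling

For $m\in\mathbb R$, let $h_m(x)=(x-m)^2$. Then
$$\sigma^2=\nu(h_m)-(m-\mu)^2.\tag{1}$$
A rough estimate $m$ of $\mu$ therefore reduces the problem to bounding $\nu(h_m)$. Below, $h$ and $f$ denote polynomials of degree one or two, and $\mathrm{id}(x)=x$.

Let $J_t$ be the interval of returns still possible after $t$ rewards:
$$J_t=\sum_{s\le t}\gamma^{s-1}R_s+[R_{\min},R_{\max}]\sum_{t<s\le T}\gamma^{s-1}.$$
Thus $J_0\supseteq J_1\supseteq\dots\supseteq J_T=\{G\}$. Put $\underline h_t=\min_{J_t}h$ and $\operatorname{osc}(h)=\max_{J_0}h-\min_{J_0}h$. The *envelope score* weights each increase of $\underline h_t$ by the ratio at the step where it occurs:
$$X_h=\underline h_0+\sum_{t=1}^T\rho_t(\underline h_t-\underline h_{t-1})=\rho_Th(G)-\sum_{t=1}^T\underline h_{t-1}\Delta_t.\tag{2}$$
The two forms agree by summation by parts. The first gives $X_h\ge\underline h_0$, and the second gives $\mathbb E_PX_h=\nu_P(h)$ for $P\in\mathcal P$. For $h=\pm\mathrm{id}$, these are the shifted per-decision scores of Chandak et al. (2021a).

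We turn scores into bounds with Gaffke's (2005) statistic. Let $\mathsf E_0,\dots,\mathsf E_N$ be independent unit exponentials. For numbers $x_1,\dots,x_N\ge x_0$, define
$$\ell_\alpha(x_1,\dots,x_N;x_0)=\inf\Big\{v:\ \Pr\Big(\sum_{i=0}^N(x_i-v)\mathsf E_i\le0\Big)\ge\alpha\Big\}.$$
We call $x_0$ the *floor*. The following is the theorem of Vlassis and Thomas (2026) after shifting and scaling; see also Ming et al. (2026, Theorem 2.1).

**Fact 1.** *If $X_1,\dots,X_N\ge x_0$ are independent with common mean $v$, then $\Pr(\ell_\alpha(X_1,\dots,X_N;x_0)>v)\le\alpha$ for all $\alpha\in(0,1)$.*

Let $L(h;\mathcal D,\alpha)$ be $\ell_\alpha$ applied to the scores $X_h$ of the records in $\mathcal D$, with floor $\underline h_0$. Let $U(h;\mathcal D,\alpha)=-L(-h;\mathcal D,\alpha)$.

## 5 HCOVE with Optimal Width

> **Algorithm 1.** Input: $n\ge2$ records and a level $\delta$.
>
> 1. Let $\mathcal D_1$ be the first $\lfloor n/2\rfloor$ records and $\mathcal D_2$ the rest.
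> 2. Compute $L_1=L(\mathrm{id};\mathcal D_1,\delta/4)$ and $U_1=U(\mathrm{id};\mathcal D_1,\delta/4)$. If $L_1>U_1$, return the empty set.
> 3. Set $m=(L_1+U_1)/2$ and $r=(U_1-L_1)/2$.
> 4. Set $v^{\rm lb}=L(h_m;\mathcal D_2,\delta/4)-r^2$ and $v^{\rm ub}=U(h_m;\mathcal D_2,\delta/4)$.
> 5. Return $\mathcal C=[v^{\rm lb},v^{\rm ub}]\cap[0,|J_0|^2/4]$.

**Theorem 1 (Guaranteed coverage).** *Under Assumption 1, $\Pr(\sigma^2\in\mathcal C)\ge1-\delta$.*

To describe the width, let
$$\varepsilon=\min\Big\{\frac12,\frac{\log(1/\delta)}{2n}\Big\},\qquad \phi(x)=\min\{x^2,|x|\},$$
and define
$$\Lambda(h)=\max_{f\in\{h,-h\}}\ \inf_{b\ge\operatorname{osc}(h)}\ b\Big\{\varepsilon+\mathbb E_P\,\phi\Big(\frac{X_f-\nu_P(f)}b\Big)\Big\},\qquad W=\Lambda(h_\mu)+\Lambda(\mathrm{id})^2.$$
These quantities are finite for every $P\in\mathcal P$. The next theorem is our main result.

**Theorem 2 (Instance optimality).** *There is an absolute constant $K$ such that, for every horizon, discount and reward range, every $n\ge2$, every $\delta\in(0,0.1]$ and every $P\in\mathcal P$,*
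$$K^{-1}W\ \le\ W^*_{n,\delta}(P)\ \le\ \mathbb E_P|\mathcal C|\ \le\ KW.$$
*In particular, Algorithm 1 solves the optimal HCOVE problem.*

The difficulty is the first inequality. Tilting $P$ to move the mean of a score usually destroys the martingale property of the ratios, so the tilted law need not come from any off-policy problem. We split the tilt into two parts and reverse the sign of one, so that each part makes $(\rho_t)$ a supermartingale. The lost mass can then be assigned to trajectories that are almost never observed. A stopping argument does this without any loss in $T$.

**Remark 2.** For $p\in(1,2]$ we have $\phi(x)\le|x|^p$. Let $s_p=\max_{f=\pm h}\|X_f-\nu_P(f)\|_p$. Choosing $b=\operatorname{osc}(h)+s_p\varepsilon^{-1/p}$ gives
$$\Lambda(h)\le2s_p\,\varepsilon^{1-1/p}+\varepsilon\operatorname{osc}(h).\tag{3}$$
Algorithm 1 attains these rates without knowing $p$ or $s_p$.

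**Property 3.** *In Example 1, $\mathbb E|\mathcal C|=O(1/n)$.*

## 6 HCOVE with Exact Constants

Fix $P\in\mathcal P$ with $\mathbb E\rho_T^2<\infty$. A *control* is a sequence $u=(u_t)_{t=1}^T$ in which $u_t\ge0$ is $\mathcal F_{t-1}$-measurable. Its control variate is $V_u=\sum_tu_t\Delta_t$. The sign constraint ensures that an enormous jump in the ratio contributes positively.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let $0/0=0$. For $f=\pm h_\mu$, define
$$a_t(f)=\mathbb E_{t-1}[X_f\Delta_t],\qquad q_t=\mathbb E_{t-1}[\Delta_t^2],\qquad s^2(f)=\mathbb V(X_f)-\sum_t\mathbb E\frac{a_t(f)_-^2}{q_t}.$$
Appendix D shows that $s^2(f)$ is the least variance of $X_f+V_u$ over controls. Put $s_{\rm lb}=s(h_\mu)$ and $s_{\rm ub}=s(-h_\mu)$.

Call $u$ *elementary* if each $u_t$ is a finite nonnegative rational combination of indicators of bounded half-open rational boxes in the coordinates $(\rho_s,R_s)_{s<t}$. In particular, $u_1$ is a nonnegative rational. Then $\|u\|=\sum_t\sup[u_t(1+\rho_{t-1})]$ is finite and $V_u\ge-\|u\|$. Fix an enumeration of the elementary controls that starts with $0$. Let $\mathcal U_n$ consist of those among the first $\lceil\log n\rceil$ that satisfy $\|u\|\le\log n$.

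> **Algorithm 2.** Input: $n\ge2$ records and $\alpha=\delta/2$.
>
> 1. Let $\mathcal D_1$ be the first $k=\lfloor n^{3/4}\rfloor$ records and $\mathcal D_2$ the rest.
> 2. Run steps 2 and 3 of Algorithm 1 with $\alpha/(2n)$ in place of $\delta/4$. An empty output has lower endpoint $+\infty$ and upper endpoint $-\infty$.
> 3. For each $\hat f\in\{h_m,-h_m\}$, choose $\hat u\in\mathcal U_n$ minimizing the empirical variance of $X_{\hat f}+V_u$ on $\mathcal D_1$. Let $\tilde L(\hat f)$ be $\ell_{\alpha(1-1/n)}$ applied to the scores $X_{\hat f}+V_{\hat u}$ on $\mathcal D_2$, with floor $\min_{J_0}\hat f-\|\hat u\|$.
> 4. Return $\tilde v^{\rm lb}=\tilde L(h_m)-r^2$ and $\tilde v^{\rm ub}=-\tilde L(-h_m)$.

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Exact constants).** *Fix $\alpha\in(0,1/2)$.*

*(a) Under Assumption 1, for every $n\ge2$, $\Pr(\tilde v^{\rm lb}>\sigma^2)\le\alpha$ and $\Pr(\tilde v^{\rm ub}<\sigma^2)\le\alpha$.*

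*(b) If $\mathbb E_P\rho_T^p<\infty$ for some $p>2$, then under $P^n$,*
$$\sqrt n(\sigma^2-\tilde v^{\rm lb})\Rightarrow \mathcal N(zs_{\rm lb},s_{\rm lb}^2),\qquad \sqrt n(\tilde v^{\rm ub}-\sigma^2)\Rightarrow \mathcal N(zs_{\rm ub},s_{\rm ub}^2).$$

*(c) Suppose $\mathbb E_P\rho_T^2<\infty$ and $s_{\rm lb}>0$. Every sequence $L_n$ of lower bounds valid at level $\alpha$ satisfies, for all $x>0$,*
$$\limsup_nP^n\big(\sqrt n(\sigma^2-L_n)\le x\big)\le\Phi(x/s_{\rm lb}-z).$$
*The corresponding statement holds for upper bounds, with $s_{\rm ub}$.*

By (b), Algorithm 2 attains the bound in (c) for all $x>0$ at once.

**Remark 3.** For $\eta\in(0,1)$, intersect Algorithm 1 at level $\eta\delta$ with Algorithm 2 at level $(1-\eta)\delta$. This single interval is valid at level $\delta$ and is at least as tight as the second one. It also satisfies Theorem 2 with $K$ multiplied by $(1+\log(1/\eta))^2$, because $\varepsilon$ grows by a factor of at most $1+\log(1/\eta)$.

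### The Price of a Guarantee

If $u_t$ could have either sign, the least variance would be
$$s_0^2=\mathbb V(X_{h_\mu})-\sum_t\mathbb E\frac{a_t(h_\mu)^2}{q_t}.$$
This is the usual efficiency bound, obtained by projecting out all martingale control variates. Guaranteed coverage costs more.

**Theorem 4.** *Suppose $\mathbb E_P\rho_T^2<\infty$, and let $o_t=\max_{J_t}h_\mu-\min_{J_t}h_\mu$. Then $s_{\rm lb},s_{\rm ub}\ge s_0$ and*
$$s_{\rm lb}^2+s_{\rm ub}^2\ \ge\ 2s_0^2+\frac12\sum_{t=1}^T\mathbb E[o_{t-1}^2\Delta_t^2].$$
*Hence $s_{\rm lb}=s_{\rm ub}=s_0$ if and only if $\rho_T=1$ almost surely.*

For instance, take $T=1$, reward range $[0,1]$, $G=1/2$, and $\rho_1$ uniform on $\{0,2\}$. Then $s_0=0$ but $s_{\rm ub}=1/4$. The data cannot exclude a rarely logged action with an extreme reward.

## 7 Related Work

The closest works are Chandak et al. (2021a, 2021b). They build on importance sampling for RL (Precup, Sutton, and Singh 2000) and the truncated bound of Thomas, Theocharous, and Ghavamzadeh (2015). Huang et al. (2021, 2022) and Wan, Li, and Wu (2026) bound risk functionals through the error in the distribution function. Such methods cover many parameters simultaneously, which ours does not. Mou, Wainwright, and Bartlett (2022) give instance-dependent finite-sample theory for point estimation of linear functionals in one-step problems. We know of no earlier interval for the off-policy variance that is optimal at every instance.

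Gaffke's bound was studied by Learned-Miller and Thomas (2019) and proved valid by Vlassis and Thomas (2026). For bounded means, guaranteed coverage together with the Gaussian constant is obtained by Romano and Wolf (2000), Ming et al. (2026), and Martinez-Taboada and Ramdas (2026). The last step in our proof of Theorem 3(b) is a triangular-array version of the Gaussian limit of Ming et al.

For the on-policy variance, see Romano and Wolf (2002) and Martinez-Taboada and Ramdas (2025). The latter use the centering (1), as do Audibert, Munos, and Szepesvári (2009). Their bound allows martingale dependence and has multiplier $\sqrt{2\log(1/\alpha)}$ where Theorem 3 has $z$. At $\alpha=0.025$ these are $2.72$ and $1.96$.

Several other ingredients are borrowed.

- Martingale control variates and the associated efficiency bounds come from doubly robust evaluation (Jiang and Li 2016; Kallus and Uehara 2020).
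- Karampatziakis, Mineiro, and Ramdas (2021) use $\rho-1$ as a control variate in betting. Waudby-Smith et al. (2024) restrict baselines so that scores stay bounded below.
- Placing missing mass on unseen extreme points goes back to Bahadur and Savage (1956). It appears in off-policy evaluation in Karampatziakis, Langford, and Mineiro (2020).
- Our moduli of continuity follow Donoho and Liu (1991) and Cai, Low, and Xia (2013). The stopping argument is in the spirit of Gundy (1968).

The main new steps are the horizon-free comparison between envelope scores and these moduli (Lemma 4), and the sign-constrained constants of Theorem 3.

## 8 Conclusion

We characterized the shortest valid interval for the variance of returns that can be computed from ratios and rewards. The characterization holds up to an absolute factor in finite samples, and exactly for each endpoint in the limit. It remains open to obtain a small finite-sample constant, and to treat methods that use Markov structure.

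## Appendix

### A: Proofs for the Naïve Methods

If $P\ll Q$ and $\int(dP/dQ)^2dQ\le1+\varepsilon$, then Cauchy–Schwarz gives, for every event $F$,
$$Q^n(F)\le\delta\quad\Longrightarrow\quad P^n(F)\le\sqrt{\delta(1+\varepsilon)^n}\le\delta^{1/4}.\tag{4}$$
Independent randomization does not affect this. In this appendix section, $P$ is the law in Example 1, so $G=R_1$, $\mu=1/2$ and $\sigma^2=1/4$.

**Proof of Property 1.** Obtain $Q\in\mathcal P$ by changing the probability of $R_1=1$ to $1/2+\sqrt\varepsilon/4$. Then $\int(dP/dQ)^2dQ=(1-\varepsilon/4)^{-1}\le1+\varepsilon$. By (4), $U'\ge1/4+\sqrt\varepsilon/4$ except with $P^n$-probability $\delta^{1/4}$. Also $L'\le1/2$ and the upper endpoint is at least $1/4$, except with probability $2\delta$. So the width is at least $\sqrt\varepsilon/4$ with probability at least $1-2\delta-\delta^{1/4}>1/5$. ∎

**Proof of Property 2.** Obtain $Q\in\mathcal P$ by setting $\rho_1=2(1-R_1)$. Then $\sigma^2(Q)=0$. Under the obvious coupling, the pairs $(\rho_T,G)$ agree unless all $w_t$ equal $2$. Hence, under $P^n$, the interval contains both $0$ and $1/4$ with probability at least $1-2\delta-n2^{1-n}$. ∎

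### B: Proofs of Coverage

**Proof of Theorem 1.** By (2) and Fact 1, $L_1\le\mu\le U_1$ except with probability $\delta/2$. On this event $|m-\mu|\le r$. Given $\mathcal D_1$, the function $h_m$ is fixed. So the two bounds computed from $\mathcal D_2$ enclose $\nu(h_m)$ except with probability $\delta/2$. Now apply (1) and $0\le\sigma^2\le|J_0|^2/4$. ∎

**Proof of Theorem 3(a).** The first stage fails with probability at most $\alpha/n$. Given $\mathcal D_1$, the second-stage scores are independent, are at least their floor, and have mean $\nu(\hat f)$. By Fact 1, each second-stage bound fails with probability at most $\alpha(1-1/n)$. Apply (1). ∎

### C: Proofs for HCOVE with Optimal Width

We first bound how far Gaffke's bound falls below the mean. The product inequality in the proof is due to Gaffke (2005).

**Lemma 1.** *Let $X_1,\dots,X_N\ge x_0$ be i.i.d. with mean $v$. Let $b>0$ satisfy $b\ge v-x_0$, and put $\psi=\mathbb E\phi((X_1-v)/b)$. Then $\ell=\ell_\alpha(X_1,\dots,X_N;x_0)$ satisfies*
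$$\|(v-\ell)_+\|_2\le b\Big(2\psi+\frac{4(\log(1/\alpha)+\sqrt2)}N\Big).$$

*Proof.* Shift so that $x_0=0$. Then $\ell\ge0$. Take $0<y\le v$, and put $v'=v-y$ and $\lambda=1/(2b)$. Since $v'\le b$, we have $\Pr(v'\mathsf E_0\ge x)\le e^{-\lambda x}$ for every real $x$. Therefore $\ell\le v'$ implies
$$\alpha\le\Pr\nolimits_{\mathsf E}\Big(\sum_{i=1}^N(X_i-v')\mathsf E_i\le v'\mathsf E_0\Big)\le\prod_{i=1}^N\frac1{1+\lambda(X_i-v')}.$$
Put $\zeta=\lambda(X_1-v)\ge-1/2$ and $\eta=\lambda y\le1/2$. Then $\mathbb E\zeta=0$ and $\zeta^2/(1+\zeta)\le\phi(2\zeta)/2$. Hence
$$\mathbb E\frac1{1+\eta+\zeta}=\frac1{1+\eta}+\mathbb E\frac{\zeta^2}{(1+\eta)^2(1+\eta+\zeta)}\le\frac{1+\psi/2}{1+\eta}\le e^{(\psi-\eta)/2}.$$
Markov's inequality gives
$$\Pr(v-\ell\ge y)\le\alpha^{-1}\exp\{N\psi/2-Ny/(4b)\}.$$
This also holds trivially for $y>v$. Thus $(v-\ell)_+$ is stochastically dominated by $b\{2\psi+4(\log(1/\alpha)+\mathsf E_0)/N\}$, and $\|\mathsf E_0\|_2=\sqrt2$. ∎

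Next we enlarge the set of alternatives. Let $\overline{\mathcal P}$ be the set of laws under which $(\rho_t)$ is a nonnegative supermartingale. A *completion* is a sequence $\Gamma=(\Gamma_t)_{t=0}^{T-1}$ in which $\Gamma_t\in J_t$ is $\mathcal F_t$-measurable. For $Q\in\overline{\mathcal P}$, define
$$\nu_{Q,\Gamma}(h)=\mathbb E_Q\Big[\rho_Th(G)-\sum_th(\Gamma_{t-1})\Delta_t\Big].$$
Because $\mathbb E_Q[\Delta_t|\mathcal F_{t-1}]\le0$, this formula defines a probability measure on $J_0$. It places the mass lost at step $t$ on $\Gamma_{t-1}$. It is affine in $Q$ and equals $\nu_Q$ when $Q\in\mathcal P$. By (2),
$$\nu_{Q,\Gamma}(h)\ge\mathbb E_QX_h,\quad\text{with equality if each $\Gamma_t$ is the least minimizer of $h$ on $J_t$.}\tag{5}$$

**Lemma 2.** *Let $\mathcal C'$ be valid at level $\delta$, where half-lines are allowed. For $Q\in\overline{\mathcal P}$ and any completion $\Gamma$, the variance $v$ of $\nu_{Q,\Gamma}$ satisfies $Q^n(v\in\mathcal C')\ge1-\delta$.*

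*Proof.* Put $\bar\rho_t=\mathbb E_Q[\rho_t|\mathcal F_{t-1}]\le\rho_{t-1}$. For $\eta\in(0,1)$, define a law $Q_\eta$ step by step. At step $t$, follow the conditional law of $Q$ with probability $1-\eta$. Otherwise finish the record at once: set
$$\rho_t=\dots=\rho_T=\frac{\rho_{t-1}-(1-\eta)\bar\rho_t}\eta,$$
and set all remaining rewards to the constant that makes $G=\Gamma_{t-1}$.

The ratios form a martingale for the filtration that includes these coin tosses, and hence for $(\mathcal F_t)$. So $Q_\eta\in\mathcal P$. Its total variation distance from $Q$ is at most $T\eta$, and
$$\nu_{Q_\eta}(h)=(1-\eta)^T\mathbb E_Q[\rho_Th(G)]+\sum_t(1-\eta)^{t-1}\mathbb E_Q\big[(\rho_{t-1}-(1-\eta)\bar\rho_t)h(\Gamma_{t-1})\big].$$
This tends to $\nu_{Q,\Gamma}(h)$ as $\eta\to0$, so $\sigma^2(Q_\eta)\to v$. Validity at $Q_\eta$ then gives $Q^n(\operatorname{dist}(v,\mathcal C')\le y)\ge1-\delta$ for every $y>0$. Let $y\downarrow0$ and use that $\mathcal C'$ is closed. ∎

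Fix $P\in\mathcal P$ and write $\nu=\nu_P$. Let $\mathcal B$ be the set of $Q\in\overline{\mathcal P}$ with $P\ll Q$ and $\int(dP/dQ)^2dQ\le1+\varepsilon$. It is convex and contains $P$. Define
$$\omega(h)=\sup_{Q\in\mathcal B,\ \Gamma}|\nu_{Q,\Gamma}(h)-\nu(h)|.$$
This is a finite seminorm that vanishes on constants.

**Lemma 3.** *For $\delta\le0.1$, $\ \omega(h_\mu)+\omega(\mathrm{id})^2\le33\,W^*_{n,\delta}(P)$.*

*Proof.* Let $\Omega$ be the supremum of $|v-\sigma^2|$ over the variances $v$ of $\nu_{Q,\Gamma}$ with $Q\in\mathcal B$. Fix one such $v$. By Lemma 2 and (4), a valid interval contains both $v$ and $\sigma^2$ with $P^n$-probability at least $1-\delta-\delta^{1/4}>1/3$. Hence $\Omega\le3W^*_{n,\delta}(P)$.

Fix $Q\in\mathcal B$ and $\Gamma$, and put $a=\nu_{Q,\Gamma}(h_\mu)-\sigma^2$ and $d=\nu_{Q,\Gamma}(\mathrm{id})-\mu$. For $x\in[0,1]$, the law $(1-x)P+xQ\in\mathcal B$, completed by $\Gamma$, gives variance $\sigma^2+g(x)$, where $g(x)=xa-x^2d^2$. Since
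$$a=4g(1/2)-g(1),\qquad d^2=4g(1/2)-2g(1),$$
we obtain $|a|\le5\Omega$ and $d^2\le6\Omega$. Take suprema. ∎

The following lemma is the central step.

**Lemma 4.** $\ \omega(h)/2\le\Lambda(h)\le559\,\omega(h)$.

*Proof of the first inequality.* Let $b\ge\operatorname{osc}(h)$ and $Y=X_h-\underline h_0\ge0$. Put $\theta=\mathbb E_PY\le b$ and $\psi=\mathbb E_P\phi((Y-\theta)/b)$. For $x,y\ge b$ we have $(\sqrt x-\sqrt y)^2\le b\,\phi((x-y)/b)$. So $\mathbb V_P(\sqrt{Y+b})\le b\psi$, which means
$$\theta+b-b\psi\le\big(\mathbb E_P\sqrt{Y+b}\big)^2\le2b.$$
For $Q\in\mathcal B$, Cauchy–Schwarz gives
$$\mathbb E_QY+b\ge\frac{(\mathbb E_P\sqrt{Y+b})^2}{1+\varepsilon}\ge\theta+b-b\psi-2\varepsilon b.$$
By (5), $\nu(h)-\nu_{Q,\Gamma}(h)\le\theta-\mathbb E_QY\le2b(\varepsilon+\psi)$. Take the infimum over $b$, and repeat with $-h$.

*Proof of the second inequality.* Write $\omega=\omega(h)$. Unmarked expectations are under $P$.

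*Step 1: the scale.* Choose a record with all ratios equal to one and with $|h(G)-\nu(h)|\ge\operatorname{osc}(h)/2$. Mix it into $P$ with weight $\varepsilon/(1+\varepsilon)$. The resulting law $Q$ has $dP/dQ\le1+\varepsilon$, so it lies in $\mathcal B$. Since $\varepsilon\le1/2$, this gives $\omega\ge\varepsilon\operatorname{osc}(h)/3>0$. Therefore
$$b:=13\,\omega/\varepsilon\ge\operatorname{osc}(h).$$

Now let $Y=(X_h-\underline h_0)/b\ge0$. Put $M_t=\mathbb E_tY$ and $D_t=M_t-M_{t-1}$. Note that $M_0\le1$ and $M_T=Y$.

*Step 2: splitting the martingale.* Let $c_t$ be $D_t$ clipped to $[-1,1]$, and let $d_t=c_t-\mathbb E_{t-1}c_t$. Since $c_t^2\le c_tD_t=\phi(D_t)$,
$$|d_t|\le2,\qquad \mathbb E_{t-1}d_t^2\le\mathbb E_{t-1}\phi(D_t)=\mathbb E_{t-1}[d_tD_t].\tag{6}$$
Let $I_t$ be the indicator of the $\mathcal F_{t-1}$-measurable event $\{\mathbb E_{t-1}[d_t\Delta_t]\ge0\}$. Define the martingales
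$$A_t=\sum_{s\le t}I_sd_s,\qquad B_t=\sum_{s\le t}(1-I_s)d_s.$$
Let $\tau$ be the first $t$ with $\max(|A_t|,|B_t|)>1$, or $T$ if there is none. Put $\kappa=\mathbb E\sum_{t\le\tau}\phi(D_t)$, which is finite. By (6) and the martingale property,
$$|A_\tau|,|B_\tau|\le3,\qquad \mathbb E(A_\tau+B_\tau)^2=\mathbb EA_\tau^2+\mathbb EB_\tau^2\le\kappa,\qquad \mathbb E[(A_\tau+B_\tau)Y]=\kappa.\tag{7}$$
The last identity needs only integrability of $Y$, because the $d_t$ are bounded.

*Step 3: $\kappa<\varepsilon$.* Suppose instead that $\kappa\ge\varepsilon$. Put $\lambda=\frac16\sqrt{\varepsilon/\kappa}\le\frac16$, and define
$$dQ_A=(1-\lambda A_\tau)\,dP,\qquad dQ_B=(1+\lambda B_\tau)\,dP.$$
Each density has the form $1+g$ with $\mathbb Eg=0$ and $|g|\le1/2$. Hence
$$\mathbb E\frac1{1+g}=1+\mathbb E\frac{g^2}{1+g}\le1+2\lambda^2\kappa\le1+\varepsilon.$$
For $F\in\mathcal F_{t-1}$, the definition of $I_t$ gives
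$$\mathbb E_{Q_A}[\mathbf 1_F\Delta_t]=-\lambda\,\mathbb E\big[\mathbf 1_F\mathbf 1_{t\le\tau}I_t\,\mathbb E_{t-1}[d_t\Delta_t]\big]\le0,$$
$$\mathbb E_{Q_B}[\mathbf 1_F\Delta_t]=\lambda\,\mathbb E\big[\mathbf 1_F\mathbf 1_{t\le\tau}(1-I_t)\,\mathbb E_{t-1}[d_t\Delta_t]\big]\le0.$$
Thus $Q_A,Q_B\in\mathcal B$. Take the completion that gives equality in (5). By (7),
$$2\omega\ge\mathbb E_{Q_B}X_h-\mathbb E_{Q_A}X_h=\lambda b\kappa\ge\frac{b\varepsilon}6=\frac{13}6\,\omega,$$
which is a contradiction.

*Step 4: removing the clipping and the stopping.* Put $H=\sum_{t\le\tau}(D_t-d_t)$, so that
$$M_\tau=M_0+A_\tau+B_\tau+H.$$
We have $D_t-d_t=(D_t-c_t)-\mathbb E_{t-1}(D_t-c_t)$ and $|D_t-c_t|\le\phi(D_t)$. Hence $\mathbb E|H|\le2\kappa$.

By (7), $P(\tau<T)\le\kappa$ and $M_\tau\le7+|H|$. Since $Y\ge0$ and $\mathbb E[Y|\mathcal F_\tau]=M_\tau$,
$$\mathbb E|Y-M_\tau|\le2\,\mathbb E[M_\tau\mathbf 1_{\tau<T}]\le2(7\kappa+2\kappa)=18\kappa.$$
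Finally, $\phi(x+y)\le2x^2+2|y|$, as one checks separately for $|y|\le1$ and $|y|>1$. Apply this with $x=A_\tau+B_\tau$ and $y=H+Y-M_\tau$:
$$\mathbb E\phi(Y-M_0)\le2\kappa+2(2\kappa+18\kappa)=42\kappa<42\varepsilon.$$
So the infimum for $f=h$ in the definition of $\Lambda$ is at most $43b\varepsilon=559\omega$. The same argument applies to $-h$. ∎

**Proof of Theorem 2.** Lemmas 3 and 4 give $W\le33\cdot559^2\,W^*_{n,\delta}(P)$. Theorem 1 gives $W^*_{n,\delta}(P)\le\mathbb E|\mathcal C|$. It remains to prove the last inequality.

If $\varepsilon=1/2$, then $W\ge\Lambda(\mathrm{id})^2\ge|J_0|^2/4\ge|\mathcal C|$. Otherwise $\varepsilon=\log(1/\delta)/(2n)$. Each part of the data has size $N\ge n/3$, and $\log(4/\delta)+\sqrt2\le\frac94\log(1/\delta)$. Lemma 1 therefore gives, for fixed $h$ and $j=1,2$,
$$\big\|(\nu(h)-L(h;\mathcal D_j,\delta/4))_+\big\|_2+\big\|(U(h;\mathcal D_j,\delta/4)-\nu(h))_+\big\|_2\le108\,\Lambda(h).\tag{8}$$

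Put $S=(\mu-L_1)_++(U_1-\mu)_+$. By (8), $\|S\|_2\le108\Lambda(\mathrm{id})$. If $L_1>U_1$, the width is zero. Otherwise $r\le S$ and $|m-\mu|\le S$. Since $h_m-h_\mu$ equals $-2(m-\mu)\,\mathrm{id}$ plus a constant, Lemma 4 gives
$$\Lambda(h_m)\le559\{\omega(h_\mu)+2S\,\omega(\mathrm{id})\}\le1118\{\Lambda(h_\mu)+2S\,\Lambda(\mathrm{id})\}.$$
Applying (8) to $h_m$ conditionally on $\mathcal D_1$, we obtain
$$\mathbb E|\mathcal C|\le108\cdot1118\,\{\Lambda(h_\mu)+2\Lambda(\mathrm{id})\,\mathbb ES\}+\mathbb ES^2\le KW$$
for an absolute constant $K$. ∎

**Proof of Property 3.** Here $\gamma\le1/2$, so $J_0\subseteq[0,2]$ and $|J_t|\le2\gamma^t$. Each $f\in\{\pm h_\mu,\pm\mathrm{id}\}$ is $3$-Lipschitz on $J_0$, so $0\le f(G)-\underline f_t\le6\gamma^t$. Since $\rho_1=1$ and $\|\rho_t\|_2=2^{(t-1)/2}$, equation (2) gives
$$\|X_f-f(G)\|_2\le6\gamma+6\sum_{t\ge2}(\sqrt2\gamma)^{t-1}=O(\gamma).$$
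The variable $h_\mu(G)=1/4$ is constant. By (3) with $p=2$, we get $\Lambda(h_\mu)=O(\gamma\sqrt\varepsilon+\varepsilon)=O(1/n)$ and $\Lambda(\mathrm{id})^2=O(1/n)$. Apply Theorem 2. ∎

### D: Proofs for HCOVE with Exact Constants

Fix $f\in\{h_\mu,-h_\mu\}$, and write $a_t=a_t(f)$ and $s=s(f)$. Let $u_t^*=(a_t)_-/q_t$. Conditional Cauchy–Schwarz gives $a_t^2\le q_t\,\mathbb E_{t-1}X_f^2$. So $a_t=0$ where $q_t=0$, and $V_{u^*}\in L^2$.

For any control $u$ with $\sum_t\mathbb E[u_t^2q_t]<\infty$, orthogonality of martingale differences gives
$$\mathbb V(X_f+V_u)=\mathbb V(X_f)+\sum_t\mathbb E[2u_ta_t+u_t^2q_t]=s^2+\|V_u-V_{u^*}\|_2^2+2\sum_t\mathbb E[u_t(a_t)_+].\tag{9}$$
Put $\xi=X_f-\nu(f)+V_{u^*}$. Since $u_t^*(a_t)_+=0$,
$$\mathbb E_{t-1}[\xi\Delta_t]=(a_t)_+,\qquad \mathbb E[\xi V_{u^*}]=0,\qquad \mathbb E[\xi X_f]=\mathbb E\xi^2=s^2.\tag{10}$$

**Proof of Theorem 3(b).** We may assume $p\le4$.

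*The center.* The output is declared empty in step 2 with probability at most $\alpha/n$, so we ignore that event. Apply Lemma 1 with $b=|J_0|+\sqrt k$ and $\phi(x)\le x^2$. It shows that $r$ and $|m-\mu|$ are $O_P(k^{-1/2}\log n)$. Hence
$$r^2+(m-\mu)^2=o_P(n^{-1/2}).\tag{11}$$
Let $\hat f=\pm h_m$, with the same sign as $f$, and let $F=\sum_{t=0}^T\rho_t\in L^p$. Since $m\in J_0$, equation (2) gives
$$|X_{\hat f}-X_f|\le4|J_0|\,|m-\mu|\,F.\tag{12}$$

*The control.* For $u\in\mathcal U_n$ we have $|X_f+V_u|\le CF\log n$, with $C$ independent of $u$ and $n$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_i|^q\le2\sum\mathbb E|Y_i|^q$ for independent centered $Y_i$ and $1\le q\le2$. Take $q=p/2$. The first two empirical moments of $X_f+V_u$ on $\mathcal D_1$ then have expected absolute error $O(k^{2/p-1}\log^2n)$.

There are only $O(\log n)$ controls, and all these scores have mean $\nu(f)$. So the empirical standard deviations differ from the true ones by $o_P(1)$, uniformly over $\mathcal U_n$. By (12), replacing $f$ with $\hat f$ changes every empirical standard deviation by $o_P(1)$, again uniformly.

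Nonnegative rational step functions are dense in the nonnegative cone of $L^2(q_t\,dP)$ on the past coordinates, because that measure is finite. Every elementary control eventually belongs to $\mathcal U_n$. Hence $\min_{u\in\mathcal U_n}\mathbb V(X_f+V_u)\to s^2$.

It follows that $\mathbb V(X_f+V_{\hat u})\to s^2$ in probability, where the variance is over a fresh record. By (9), $\|V_{\hat u}-V_{u^*}\|_2=o_P(1)$.

*The bound.* Let $N=n-k$. By the last conclusion and (12), the second-stage scores have the form
$$x_i=\nu(\hat f)+\xi_i+e_i.$$
Here the $\xi_i$ are i.i.d. copies of $\xi$. Given $\mathcal D_1$, the $e_i$ are i.i.d. and centered, with second moment $o_P(1)$. The floor $x_0$ is $O(\log n)$. Consequently,
$$\bar x=\nu(\hat f)+\bar\xi+o_P(N^{-1/2}),\qquad \frac1N\sum_{i=1}^N(x_i-\bar x)^2=s^2+o_P(1),\qquad \max_{0\le i\le N}|x_i-\bar x|=o_P(\sqrt N).$$
The last estimate uses $\xi\in L^2$ and $\sum e_i^2=o_P(N)$.

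For deterministic arrays satisfying the last two conditions, Lindeberg's theorem gives
$$\sqrt N\,\frac{\sum_{i=0}^N(x_i-\bar x)\mathsf E_i}{\sum_{i=0}^N\mathsf E_i}\Rightarrow \mathcal N(0,s^2).$$
When $s=0$, Chebyshev's inequality gives the same limit. The $\alpha(1-1/n)$-quantile of the left side is $\sqrt N(\tilde L(\hat f)-\bar x)$, and it tends to $-zs$. Passing to almost surely convergent subsequences, we conclude that
$$\tilde L(\hat f)=\nu(\hat f)+\bar\xi-zsN^{-1/2}+o_P(N^{-1/2}).$$
The claim follows from (1), (11), $N/n\to1$, and the central limit theorem for $\bar\xi$. ∎

**Proof of Theorem 3(c).** Let $\mathcal G$ be the set of bounded centered functions $g$ of the record such that $\mathbb E_{t-1}[g\Delta_t]\ge0$ for all $t$. We first show that $\xi$ lies in the $L^2$ closure of $\mathcal G$.

Fix $\eta>0$. Clip $\mathbb E_t\xi-\mathbb E_{t-1}\xi+\eta\Delta_t$ to $[-j,j]$, subtract its conditional mean given $\mathcal F_{t-1}$, and call the result $g_{t,j}$. By (10) and conditional dominated convergence,
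$$\mathbb E_{t-1}[g_{t,j}\Delta_t]\to(a_t)_++\eta q_t\quad\text{almost surely as }j\to\infty.$$
The limit is positive where $q_t>0$, and every term is zero where $q_t=0$. So the indicator $I_{t,j}$ of $\{\mathbb E_{t-1}[g_{t,j}\Delta_t]\ge0\}$ tends to one almost surely. The sum $\sum_tI_{t,j}g_{t,j}$ belongs to $\mathcal G$ and converges in $L^2$ to $\xi+\eta(\rho_T-1)$. Letting $\eta\to0$ proves the claim.

Take $f=h_\mu$, and take $g\in\mathcal G$ with $c=\mathbb E[gX_f]>0$. For $\lambda>x/c$ and large $n$, the law
$$dQ_n=(1-\lambda g/\sqrt n)\,dP$$
belongs to $\overline{\mathcal P}$. Let $\Gamma$ give equality in (5) for $f$. Then $\nu_{Q_n,\Gamma}(f)=\nu(f)-\lambda c/\sqrt n$, and the mean of $\nu_{Q_n,\Gamma}$ is $\mu+O(n^{-1/2})$. Its variance is therefore
$$v_n=\sigma^2-\lambda c/\sqrt n+O(1/n).$$
Lemma 2 gives $Q_n^n(L_n>v_n)\le\alpha$.

Since $g$ is bounded, $\log(dP^n/dQ_n^n)$ is asymptotically normal with variance $\lambda^2\|g\|_2^2$. Its limiting mean is $\lambda^2\|g\|_2^2/2$ under $P^n$, and the negative of this under $Q_n^n$. The Neyman–Pearson lemma yields
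$$\limsup_nP^n(L_n>v_n)\le\Phi(\lambda\|g\|_2-z).$$
For large $n$, the event $\{\sqrt n(\sigma^2-L_n)\le x\}$ is contained in $\{L_n>v_n\}$. Let $\lambda\downarrow x/c$, and then let $g\to\xi$ in $L^2$. By (10), $\|g\|_2/c\to1/s$, which proves the bound.

For upper bounds, take $f=-h_\mu$. Then $v_n=\sigma^2+\lambda c/\sqrt n+O(1/n)$, and the same argument applies. ∎

**Proof of Theorem 4.** By (2),
$$X_{h_\mu}+X_{-h_\mu}=\sum_to_{t-1}\Delta_t.$$
So minimizing the variance over predictable $u$ of either sign gives the same value $s_0^2$ for both scores. It follows that
$$s^2(f)=s_0^2+\sum_t\mathbb E\frac{a_t(f)_+^2}{q_t}\qquad(f=\pm h_\mu).$$
The first identity also gives $a_t(h_\mu)+a_t(-h_\mu)=o_{t-1}q_t\ge0$. Hence
$$a_t(h_\mu)_+^2+a_t(-h_\mu)_+^2\ge\tfrac12\,o_{t-1}^2q_t^2.$$
Divide by $q_t$, take expectations and sum over $t$ to obtain the inequality.

For $t\le T$, the interval $J_{t-1}$ has positive length, so $o_{t-1}>0$. The extra term therefore vanishes only if every $\Delta_t$ is zero almost surely, that is, only if $\rho_T=1$ almost surely. In that case all $a_t$ vanish and the three constants coincide. ∎

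## References

- Audibert, J.-Y.; Munos, R.; Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*
- Bahadur, R. R.; Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- von Bahr, B.; Esseen, C.-G. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Cai, T. T.; Low, M. G.; Xia, Y. 2013. Adaptive confidence intervals for regression functions under shape constraints. arXiv:1305.5673.
- Chandak, Y.; Shankar, S.; Thomas, P. S. 2021a. High-confidence off-policy (or counterfactual) variance estimation. arXiv:2101.09847.
- Chandak, Y.; Niekum, S.; da Silva, B. C.; Learned-Miller, E.; Brunskill, E.; Thomas, P. S. 2021b. Universal off-policy evaluation. arXiv:2104.12820.
- Donoho, D. L.; Liu, R. C. 1991. Geometrizing rates of convergence, II. *Ann. Statist.*
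- Gaffke, N. 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*
- Gundy, R. F. 1968. A decomposition for $L^1$-bounded martingales. *Ann. Math. Statist.*
- Huang, A.; Leqi, L.; Lipton, Z. C.; Azizzadenesheli, K. 2021. Off-policy risk assessment in contextual bandits. *NeurIPS.*
- Huang, A.; Leqi, L.; Lipton, Z. C.; Azizzadenesheli, K. 2022. Off-policy risk assessment for Markov decision processes. *AISTATS.*
- Jiang, N.; Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. arXiv:1511.03722.
- Kallus, N.; Uehara, M. 2020. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR.*
- Karampatziakis, N.; Langford, J.; Mineiro, P. 2020. Empirical likelihood for contextual bandits. arXiv:1906.03323.
- Karampatziakis, N.; Mineiro, P.; Ramdas, A. 2021. Off-policy confidence sequences. arXiv:2102.09540.
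- Learned-Miller, E.; Thomas, P. S. 2019. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208.
- Martinez-Taboada, D.; Ramdas, A. 2025. Sharp empirical Bernstein bounds for the variance of bounded random variables. arXiv:2505.01987.
- Martinez-Taboada, D.; Ramdas, A. 2026. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. 2026. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- Mou, W.; Wainwright, M. J.; Bartlett, P. L. 2022. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. Preprint.
- Precup, D.; Sutton, R. S.; Singh, S. 2000. Eligibility traces for off-policy policy evaluation. *ICML.*
- Romano, J. P.; Wolf, M. 2000. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
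- Romano, J. P.; Wolf, M. 2002. Explicit nonparametric confidence intervals for the variance with guaranteed coverage. *Comm. Statist. Theory Methods.*
- Thomas, P. S.; Theocharous, G.; Ghavamzadeh, M. 2015. High-confidence off-policy evaluation. *AAAI.*
- Vlassis, N.; Thomas, P. S. 2026. An exact distribution-free test for means of nonnegative random variables. Preprint.
- Wan, Y.; Li, Y.; Wu, X. 2026. Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620.
- Waudby-Smith, I.; Wu, L.; Ramdas, A.; Karampatziakis, N.; Mineiro, P. 2024. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*
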